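# Arbitrarily Weak Heterogeneity Can Turn Stable Synchrony into Chaos

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether exponentially stable synchrony of pulse-coupled oscillators with delay always continues to a stable periodic firing pattern when the couplings become slightly unequal. For couplings of one sign, the answer depends on the curvature of the interaction function along the phase jump caused by a synchronous volley. We assume that this jump is subthreshold, contracts phase differences, and crosses no linear piece of the function. If the curvature keeps its sign, a stable pattern appears on every strongly connected network. If it changes sign, however slightly, we construct a strongly connected network with exponentially stable synchrony in which an open set of heterogeneities, at every sufficiently small strength, produces chaos and leaves no stable periodic orbit near synchrony. The amplitude of this chaos vanishes with the disorder, but its entropy per cycle does not. For every $N\ge3$ and suitable interaction functions, the same happens in the globally coupled network for every weak heterogeneity that makes the total inputs unequal.

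---

Networks of pulse-coupled oscillators are a standard model for the collective firing of neurons, heart cells and fireflies [1]. Their simplest collective state is synchrony, whose stability is well understood for delayed inhibition and concave interaction functions [2,3]. Exact synchrony, however, requires every oscillator to receive the same total input, and no real network is tuned so precisely. A stability proof is useful mainly because one expects a stable phase-locked state to survive nearby when the tuning is slightly off. In smooth systems this follows from the implicit function theorem, and such states have been analyzed in weakly heterogeneous neural networks [4]. For pulse coupling, Denker, Timme, Diesmann, Wolf and Geisel [5] found that synchrony gives way to stable periodic firing patterns up to a finite critical disorder. These patterns can also be designed [5,6]. The analysis in [5] assumes an interaction function whose curvature has one sign, and suggests that the qualitative behavior for other functions can be inferred from this case. Whether stability of synchrony by itself guarantees a stable pattern seems not to have been asked.

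This Letter shows that it does not, and identifies the interaction functions for which the guarantee fails. Under the assumptions given below, they are exactly those with an inflection point inside the synchronous phase jump. For each of them there is a network whose critical disorder is zero: synchrony is exponentially stable, yet suitable heterogeneity of arbitrarily small strength replaces it by chaos. We also give an explicit criterion under which globally coupled networks behave in this way for every weak imbalance of the inputs. Three oscillators suffice. All statements are proved for the full nonlinear dynamics.

We use the model of [5]. Each of $N$ oscillators has a phase $\phi_i$ that grows at unit speed. On reaching $1$ it is reset to $0$ and a pulse is emitted. If there is a connection from $j$ to $i$ ($C_{ij}=1$), the pulse of $j$ arrives after a delay $\tau\in(0,1)$ and causes the jump

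$$\phi_i\mapsto U^{-1}\big(U(\phi_i)+\varepsilon_{ij}\big).\tag{1}$$

There are no self-connections, and oscillator $i$ has $k_i\ge1$ inputs. The interaction function $U$ is twice continuously differentiable, with $U'>0$ on an open interval containing all phases that occur. The couplings are

$$\varepsilon_{ij}=\hat\varepsilon\,w_{ij}+\Delta\varepsilon\,J_{ij}C_{ij}/k_i .\tag{2}$$

Here $\hat\varepsilon\ne0$ may be inhibitory or excitatory. The weights $w_{ij}$ are positive on connections, zero elsewhere, and satisfy $\sum_jw_{ij}=1$. The numbers $J_{ij}\in[-1,1]$ give the structure of the heterogeneity and $\Delta\varepsilon\ge0$ its strength.

At $\Delta\varepsilon=0$ a synchronous volley moves every phase from $\tau$ to

$$\alpha=U^{-1}\big(U(\tau)+\hat\varepsilon\big).$$

We assume $\alpha<1$, so that synchrony has period $T=1+\tau-\alpha$. The interval between $\tau$ and $\alpha$ is called the *window*. The slope of $U$ along the window is described by

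$$p(s)=\frac{U'\big(U^{-1}(U(\tau)+s\hat\varepsilon)\big)}{U'(\alpha)},\quad 0\le s\le1,\qquad A=p(0).\tag{3}$$

Thus $p(1)=1$, and $p'$ has the sign of $\hat\varepsilon U''$. A common volley multiplies small phase differences by $A>0$. We assume throughout that $A<1$ [7].

Near synchrony, every oscillator fires before any pulse of the same cycle arrives. Let oscillator $i$ fire at time $-x_i$, and next at time $T-G_i(x)$. List its inputs in order of arrival, $x_{j_1}\ge\dots\ge x_{j_k}$ with $k=k_i$, and put $j_0=i$. Following the events as in [2,5] gives

$$G_i(x)=x_{j_k}+\sigma_k-\alpha,\qquad \sigma_0=\tau,\quad \sigma_n=U^{-1}\big(U(\sigma_{n-1}+x_{j_{n-1}}-x_{j_n})+\varepsilon_{ij_n}\big).\tag{4}$$

The map $G$ commutes with common shifts of all $x_i$, and we regard it as a map on $\mathbb R^N$ modulo these shifts. Synchrony is $x=0$, the patterns of [5] are fixed points, and patterns repeating after several cycles are periodic orbits. An orbit is *near synchrony* if it starts in a small ball $|x|<\rho$, where $\rho$ does not depend on $J$ or $\Delta\varepsilon$.

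We call $G$ *chaotic with rate* $\Lambda>0$ on a nonempty open set $W$ if orbits from $W$ remain close to synchrony and there are $r,c>0$ such that, for all $t$ and all measurable $S\subset W$,

$$\operatorname{diam}G^s(S)\le r\ \text{ for } s=0,\dots,t\quad\Longrightarrow\quad \operatorname{vol}S\le c\,e^{-\Lambda t}.\tag{5}$$

This has three consequences. Every subset of $W$ of positive volume is eventually stretched beyond diameter $r$, so no periodic point in $W$ is Lyapunov stable. Covering $W$ by sets as in (5) takes at least of order $e^{\Lambda t}$ sets, so the topological entropy is at least $\Lambda$. Finally, almost no orbit from $W$ is asymptotically periodic. Indeed, such an orbit stays within $r/2$ of one of countably many eventually periodic sequences of rational points, and by (5) each sequence is followed only by a null set.

Our main result is a dichotomy.

**Result 1.** *Let $A<1$, and let $U''$ vanish on no subinterval of the window.*

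*(a) Suppose $\hat\varepsilon U''\ge0$ throughout the window. Then on every strongly connected network, for every $J$ and all small $\Delta\varepsilon\ge0$, all orbits near synchrony converge exponentially to one stable fixed point of $G$.*

*(b) Suppose $\hat\varepsilon U''<0$ somewhere in the window. Then there are a strongly connected weighted network, a nonempty open set of $J$, and $\Lambda>0$ with the following properties. Synchrony is exponentially stable at $\Delta\varepsilon=0$. For these $J$ and all small $\Delta\varepsilon>0$, no periodic orbit near synchrony is Lyapunov stable, and $G$ is chaotic with rate $\Lambda$ on an open set of initial conditions.*

Since $A<1$ forces $\hat\varepsilon U''>0$ somewhere, case (b) is exactly the case of a change of curvature. It includes the quadratic integrate-and-fire neuron $\dot V=V^2+I$, $I>0$, whenever inhibition moves the potential from a value $V_1>0$ to a value below $-V_1$. Part (a) is a short extension of the arguments in [3,5]. The new content is (b).

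For globally coupled networks, $w_{ij}=1/(N-1)$, we obtain a stronger conclusion from a stronger hypothesis. Define

$$\mu_n=A-p\Big(\frac n{N-1}\Big)+p\Big(\frac{n-1}{N-1}\Big),\qquad D=\prod_{n=1}^{N-1}|\mu_n|,\qquad D_0=\sqrt{(N-1)(N-2)}.\tag{6}$$

**Result 2.** *Let $N\ge3$. Suppose that $\mu_1<0$, that $0<\mu_n<1$ for $n\ge2$, and that $D>D_0$. Then synchrony of the globally coupled network is exponentially stable at $\Delta\varepsilon=0$. For any $D'\in(D_0,D)$ there are $\rho,\Delta\varepsilon_0>0$ such that $G$ is chaotic with rate $\ln(D'/D_0)$ on the whole ball $|x|<\rho$ whenever $0<\Delta\varepsilon<\Delta\varepsilon_0$ and the total inputs $\sum_j\varepsilon_{ij}$ are not all equal. Almost every orbit from this ball has largest Lyapunov exponent at least $(\ln D')/(N-1)$.*

In both results, orbits near synchrony end up within a distance $O(\Delta\varepsilon)$ of it.

As an example, take $N=3$ and the sigmoid

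$$U(\phi)=\frac12+\frac{\tanh(6\phi-3)}{2\tanh3},\qquad \tanh(6\tau-3)=\pm0.98,\qquad\hat\varepsilon=\mp\frac{0.83}{\tanh 3}.$$

The two signs give inhibition with $\tau\approx0.883$ and excitation with $\tau\approx0.117$. In both cases $p(0):p(\frac12):p(1)=0.0396:0.9775:0.5376$. Hence $\mu_1\approx-1.671$, $\mu_2\approx0.892$ and $D\approx1.490>\sqrt2$. The Lyapunov exponent exceeds $0.19$ per cycle, however weak the imbalance.

The hypotheses of Result 2 are open conditions, and they can be met for every $N$. Prescribe $p(0)=A$ and $p(n/(N-1))=1+(N-1-n)(b-A)$ for $n\ge1$, with $0<A<b<1$. Then $\mu_n=b$ for $n\ge2$ and $\mu_1=NA-1-(N-2)b$, so $D\to N-1>D_0$ as $A\to0$ and $b\to1$. Any smooth positive $p$ with $p(1)=1$ comes from an interaction function: solve $U'=F(U)$ with a positive $F$ proportional to $p$ over the voltage range of the jump.

To prove these results we first expand (4). Simultaneous pulses commute, so $G$ is continuous. On each closed cone of vectors $x$ with a given order, it is the restriction of a map that is continuously differentiable in $x$ and the couplings. Differentiating (4) at $x=0$, $\Delta\varepsilon=0$ gives the piecewise linear map of [2,3],

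$$L(x)=Ax+(1-A)M(x),\qquad M_i(x)=\sum_{n=1}^{k_i}\big[f(s_n)-f(s_{n-1})\big]x_{j_n}.\tag{7}$$

Here $s_n=w_{ij_1}+\dots+w_{ij_n}$ and $f=(p-A)/(1-A)$, so $f(0)=0$ and $f(1)=1$. Each $M_i$ is a mean whose weights depend on the order of arrival and may be negative. Its Lipschitz constant in the maximum norm is at most $\int_0^1|f'|$. It follows that

$$G(x)=G(0)+L(x)+E(x),\qquad G(0)=(1-A)\,\Delta\varepsilon\,h+O(\Delta\varepsilon^2),\tag{8}$$

where $h_i=\sum_jJ_{ij}C_{ij}/[k_i(1-A)U'(\alpha)]$. The remainder satisfies $E(0)=0$, and its Lipschitz constant on $|x|\le\rho$ tends to zero as $\rho,\Delta\varepsilon\to0$, uniformly in $J$.

Suppose that $L$ is exponentially stable, and choose $n$ with $|L^nx|\le|x|/4$. By (8), $|G^nx|\le|x|/2+c\,\Delta\varepsilon$ for small $x$ and $\Delta\varepsilon$. Here and below, $c$ denotes positive constants. Iteration gives

$$|G^tx|\le c\,\big(2^{-t/n}|x|+\Delta\varepsilon\big).\tag{9}$$

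This proves exponential stability of synchrony at $\Delta\varepsilon=0$ (cf. [8]) and confinement to distance $O(\Delta\varepsilon)$ otherwise.

Result 1(a) now follows quickly. In this case $f$ is strictly increasing. Near synchrony, the Jacobians of all branches of $L$ and $G$ have unit row sums, entries at least some $\kappa>0$ on the diagonal and on connections, and zeros elsewhere. Integrating along a segment shows that $G(x)-G(y)$ is obtained from $x-y$ by a matrix of the same kind, and likewise for $L$. By strong connectivity, a product of $N-1$ such matrices has all entries at least $\kappa^{N-1}$. It therefore shrinks the difference between the largest and smallest entry of a vector by a fixed factor. Applied to $L$, this yields (9). Applied to $G$, it shows that any two orbits near synchrony approach each other exponentially. Comparing the orbits of $0$ and $G(0)$ gives a fixed point, which attracts all the others.

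To see how chaos can arise instead, consider the globally coupled network of Result 2. Order $x_1\ge\dots\ge x_N$ and let $d_n=x_n-x_{n+1}$. The ordered input lists of oscillators $n$ and $n+1$ differ only in position $n$. Hence

$$L_n(x)-L_{n+1}(x)=\mu_nd_n .\tag{10}$$

The leader is thrown behind the runner-up, while all other oscillators keep their order and move closer together. Every branch of $L$ has determinant $-D$ and expands volume.

Nevertheless $L$ is stable. Let $V(x)$ be the maximum of the $x_i$ minus their mean, and let $\mathbf 1_n$ be the indicator vector of the first $n$ oscillators. Modulo shifts, $x=\sum_nd_n\mathbf 1_n$ and $V(x)=\sum_nd_n(N-n)/N$. Since $V$ is subadditive and $V(-\mathbf 1_1)=1/N$,

$$V(Lx)\le\frac{|\mu_1|d_1}N+\sum_{n\ge2}\mu_nd_n\frac{N-n}N\le\max\Big\{\frac{|\mu_1|}{N-1},\mu_2,\dots,\mu_{N-1}\Big\}V(x).\tag{11}$$

The identity $\sum_n\mu_n=NA-1>-1$ gives $|\mu_1|<N-1$. The factor in (11) is therefore less than one, and (9) holds.

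Expansion and stability are compatible because $L$ is many-to-one, so we count the preimages of a point $y$ with distinct coordinates. By (10), a preimage is determined by which oscillator is its leader. This cannot be the leader of $y$, so there are at most $N-1$ preimages.

Close to a point $x\ne0$ there are at most $N-2$. To see this, let $j\le N-1$ oscillators be tied for the lead in $x$. If $j=1$, nearby points have only one possible leader. If $j\ge2$, both the leader and the runner-up of a nearby preimage are among these $j$. The runner-up is the leader of $y$, which leaves at most $j-1$ choices.

These counts carry over to $G$. For $x=0$ or $|x|=1$, choose a ball $O$ around $x$ in which the relevant count holds and whose boundary contains no preimage of $Lx$. Choose a smaller concentric ball $O'$ whose closure is mapped into an open ball around $Lx$ at positive distance from $L(\partial O)$. For small $s$ and $\Delta\varepsilon$, the map $[G(s\,\cdot)-G(0)]/s$ is uniformly close to $L$ on $O$. It thus has the same Brouwer degree on $O$ as $L$ at all of its values on $O'$. All branches of both maps have negative determinant, so for almost every value the absolute degree equals the number of preimages.

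Covering the unit sphere by finitely many balls $O'$ now gives a constant $\kappa>0$ with the following property. Up to a null set of values, $G$ is at most $(N-1)$-to-one on a fixed neighborhood of synchrony, and at most $(N-2)$-to-one on the ball of radius $\kappa|x|$ around any small $x\ne0$.

Take $\rho$ and $\Delta\varepsilon_0$ so small that these bounds and $|\det DG|\ge D'$ hold in the region allowed by (9). Unequal total inputs mean that $G(0)\ne0$. Choose $r<\kappa|G(0)|/(1+\operatorname{Lip}G)$. Then no orbit satisfies $|G^sx|\le r/\kappa$ at two consecutive times.

Let $S$ be as in (5), and fix $x\in S$. By the area formula, each step multiplies the volume of $G^s(S)$ by at least $D'/(N-1)$. Whenever $|G^sx|>r/\kappa$, the factor is at least $D'/(N-2)$, and this happens at least every second step. Since $G^t(S)$ has bounded volume,

$$\operatorname{vol}S\le c\,(D_0/D')^t .\tag{12}$$

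All branches are nonsingular, so almost every orbit avoids ties. Along such an orbit $\|DG^t\|^{N-1}\ge|\det DG^t|\ge D'^{\,t}$. This proves Result 2.

For a general inflection point, Result 1(b) needs a different mechanism, since the branches of $L$ may all contract volume. We design a network of identical columns. Without heterogeneity the columns agree, which makes synchrony stable. With heterogeneity their differences follow a flow that has no stable motion.

By (8), the rescaled map $G(\Delta\varepsilon\,x)/\Delta\varepsilon$ converges to

$$L_h(x)=Ax+(1-A)\big(M(x)+h\big)\tag{13}$$

on bounded sets, both uniformly and in Lipschitz constant. Up to a positive factor, which can be absorbed in the rescaling, every vector $h$ comes from some $J$ with $|J_{ij}|<1$. Changing $J$ slightly is a further small perturbation. Once $L$ is stable, (9) confines the rescaled periodic orbits, and the orbits from any fixed bounded set, to a fixed ball. It therefore suffices to find a network with stable $L$, and one $h$, such that the conclusions hold for all small perturbations of $L_h$ on that ball.

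We start with the flow. Let $Z_0$ be the mapping torus of the cat map $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$, with suspension vector field $X_0$. This closed three-manifold has a global frame in which the linearized flow is diagonal with constant rates, one positive, one zero and one negative. Being parallelizable, it embeds in the open unit ball of $\mathbb R^7$ with trivial normal bundle. Let $\nu\in\mathbb R^4$ be the normal coordinate.

A connected compact cobordism with nonempty lower boundary carries a Morse function without critical points of index zero [9]. Apply this to the region between a thin tube around $Z_0$ and the unit sphere. We obtain a smooth $V\ge0$ on $\mathbb R^7$ that equals $|\nu|^2$ near $Z_0$ and $|u|^2$ for $|u|\ge1$. Its other critical points are finitely many and nondegenerate, and none is a local minimum. Put

$$X=-\nabla V+\chi(|\nu|)X_0 .$$

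Here $\chi$ is a cutoff equal to one near $Z_0$ and supported where $V=|\nu|^2$. The metric is a product on the tube and Euclidean for $|u|\ge1$. Along the flow of $X$ we have $\dot V=-|\nabla V|^2$.

Let $Z$ be the union of $Z_0$ and the other critical points. On each component of $Z$ the linearized flow is diagonal in a suitable frame, with constant rates of which at least one is positive. Let $q_u(\xi)$ be the sum of squares of the components of $\xi$ with positive rate, minus the sum of squares of the others. If $\gamma$ is the smallest positive rate, then

$$\dot q-\gamma q\ \text{ is positive definite}\tag{14}$$

on $Z$, where the dot is the derivative along the linearized flow. By continuity, (14) holds on the closure of a thin neighborhood $\mathcal N$ of $Z$.

There is an $\eta\in(0,1)$ with the following property for all small $\delta'$. A sequence in $[-4,4]^7$ that obeys

$$|u(t+1)-u(t)-\delta'X(u(t))|\le\eta\,\delta'\tag{15}$$

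stays in $\mathcal N$ if it is periodic, or if it starts in a fixed small neighborhood of $Z_0$.

To verify this, take a much thinner neighborhood $\mathcal N'$ of $Z$. Once $\eta$ and $\delta'$ are small, each step outside $\mathcal N'$ lowers $V$ by at least $\delta'|\nabla V|^2/2$. Crossing the outer half of $\mathcal N$ therefore lowers $V$ by at least some $\kappa>0$ that does not depend on $\mathcal N'$. Choose $\mathcal N'$ so thin that, on each component, $V$ differs from its critical value by less than a quarter of $\kappa$ and of every gap between distinct critical values. The critical values met at successive visits to $\mathcal N'$ then never increase, and they drop after any excursion from $\mathcal N$. A periodic sequence must visit $\mathcal N'$, so it makes no excursion. For a sequence starting in the component of $\mathcal N'$ around $Z_0$, an excursion would make $V$ negative.

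Next we put the flow into a form that oscillators can evaluate. Approximate $X$ in $C^1$ on $[-4,4]^7$ by a polynomial field $\tilde X$, so closely that (14) holds for $\tilde X$ and $|\tilde X-X|\le\eta/2$. Every polynomial is a sum of polynomials in single linear forms. Cut these one-variable polynomials off outside the ranges of the forms on the cube, which makes $\tilde X$ bounded.

Let $b(t)$ be smooth and compactly supported, lie between $0$ and $t$, equal $t$ for $|t|\le3$, and satisfy $|b|\le3.5$. Define

$$\Psi_j(u)=b(u_j)+\delta\tilde X_j(u)=\sum_a\psi_{ja}(\ell_a\cdot u),\qquad j=1,\dots,7.\tag{16}$$

The finitely many linear forms $\ell_a$ include the coordinates. The profiles $\psi_{ja}$ are supported in a fixed compact interval $I$ and bounded in $C^2$, uniformly for $0<\delta\le1$. Set $\psi_{0a}=0$. For small $\delta$ we have $\|\Psi\|_\infty\le3.75$ everywhere, and

$$\|u\|_\infty\le s,\quad 2\le s\le4\quad\Longrightarrow\quad\|\Psi(u)\|_\infty\le s-\delta .\tag{17}$$

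For components with $|u_j|\le1$ this is immediate. For the others $X_j=-2u_j$, so $\tilde X_j$ has the sign opposite to $u_j$ and modulus at least one.

We now build the network. According to (13), in each cycle oscillator $i$ moves a fraction $1-A$ of the way to $M_i(x)+h_i$. We say that it *computes* this value, and call $h_i$ its bias. An oscillator with one input computes a copy of that input with any desired offset. Two further elements are needed.

The first is a *gate* with inputs $y,y'$. It consists of three copies $y+B$, $y'$, $y-B$, followed by an oscillator that receives them with weights $s$, $s'-s$, $1-s'$, where $0<s<s'<1$. As long as the copies keep this order, the last oscillator computes, with a suitable bias,

$$y+\theta\,(y'-y),\qquad\theta=f(s')-f(s).\tag{18}$$

Here the inflection point enters. Since $f'<0$ somewhere, the available $\theta$ include an interval $[-\theta_0,1)$ with $\theta_0>0$. Exchanging the inputs replaces $\theta$ by $1-\theta$, which gives values above one. Feeding the output into another gate with the same $y$ multiplies the coefficients, so every real $\theta$ is obtained. Averaging $y',y''$ and then doubling the distance from $y$ gives $y'+y''-y$. Thus gates compute every linear combination whose coefficients sum to one. Neither their wiring nor the combination computed depends on $B$.

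The second element is a *ladder* with inputs $y,y'$. It is an oscillator that receives $y'$ with weight $\omega$, and $R$ copies $y+o_1,\dots,y+o_R$ (the rungs) with weight $(1-\omega)/R$ each. By (7) it computes $y+\Gamma(y'-y)$, where

$$\Gamma'(t)=g(\beta(t)),\qquad g(s)=f(s+\omega)-f(s),\tag{19}$$

and $\beta(t)$ is the total weight of the rungs with $o_i>t$. Because $f'$ is not constant, we can choose $\omega$ so that $g'\ne0$ on some open subinterval of $(0,1-\omega)$.

Fix a nonincreasing Lipschitz function $\beta_0$ that equals $1-\omega$ far to the left and $0$ far to the right. On $I$ let it be affine, with negative slope and with values in that subinterval. Define $\beta_{ja}=\beta_0$ outside $I$, and on $I$ by

$$g(\beta_{ja})=g(\beta_0)+\psi_{ja}'/K .$$

For a large $K$, independent of $\delta$, these functions are well defined, Lipschitz and nonincreasing. Place the rungs where $\beta_{ja}(o_i)=(1-\omega)(i-\frac12)/R$, so that $|\beta-\beta_{ja}|\le1/R$. With suitable biases, the resulting ladder functions satisfy

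$$K(\Gamma_{ja}-\Gamma_{0a})=\psi_{ja}+O(1/R),\tag{20}$$

uniformly and in Lipschitz constant. Indeed, the derivative of the error is $O(1/R)$ and vanishes outside a fixed interval. Displacing the rungs and $y'$ by at most $\zeta$ adds an error $O(\zeta)$ in both senses.

A *column* has eight inputs $y_0,\dots,y_7$. Write $d_j=y_j-y_0$. For each $a$, gates compute $y_0+\ell_a\cdot d$, and a ladder turns this into $y_0+\Gamma_a(\ell_a\cdot d)$. Further gates combine these values into the output $y_0+K\sum_a\Gamma_a(\ell_a\cdot d)$. Insert copies so that every connection leads from one layer to the next, and so that one layer $m$ contains all ladders and otherwise only a copy of $y_0$.

The network consists of eight columns $j=0,\dots,7$ with identical wiring and weights, all reading the same inputs. The output oscillator of column $j$ is the input $y_j$. This gives a strongly connected ring of layers $l=0,\dots,H-1$, where $H$ is independent of $\delta$, $R$ and $B$. The columns differ only in their biases: column $j$ uses the ladder functions $\Gamma_{ja}$. By (20), one passage around the ring computes $d\mapsto\Psi(d)+O(1/R)$. The remaining parameters will be fixed in the order $\delta$, $R$, $B$, and finally the size of the perturbation.

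Synchrony of this network is exponentially stable. At $h=0$, corresponding oscillators in layer 1 of different columns have identical inputs, so their differences decay as $A^t$, whatever the order of the pulses. Since $M$ is Lipschitz, exponential decay of the differences between columns passes from layer to layer and reaches the outputs. Thus $d\to0$ exponentially. The spread within layers $1,2,\dots$ then decays in turn.

It remains to compare different layers. Choose one oscillator in each layer, with coordinate $z_l$. Up to terms bounded by the spreads, these coordinates evolve by the matrix

$$(Pz)_l=Az_l+(1-A)z_{l-1}.$$

This matrix is normal, with eigenvalues $A+(1-A)e^{2\pi in/H}$. On vectors of mean zero its norm is some $\varrho<1$. Hence $L$ is exponentially stable, and (9) applies.

We turn to the dynamics with the designed $h$. Let $x^*$ be a state in which $d\in Z_0$ and every oscillator outside layer 0 has the value it computes. Let $W$ be a small ball around $x^*$. Call an orbit of a small perturbation of $L_h$ *relevant* if it is periodic or starts in $W$. We first show that all gates keep their order on relevant orbits.

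We use an elementary fact repeatedly. If a scalar evolves by $\xi\mapsto A\xi+(1-A)a_t$ with $|a_t|\le c$, then $[-c,c]$ is forward invariant and contains every periodic solution. Enlarging $c$ by one absorbs the perturbation and the initial conditions in $W$.

Apply this first to differences between corresponding oscillators of two columns, layer by layer. Their biases differ only at rungs and ladders, by amounts independent of $B$. This gives a bound on $d$ that is independent of $B$.

Apply it next to the differences within layers $1,2,\dots$, after subtracting the offsets $\pm B$ from the copies in the gates. If the bound for one layer is less than $B$, the gates that read it are in order. By (18), the bound for the next layer is then again independent of $B$. Fix $B$ larger than all these bounds. The gates are then in order on relevant orbits and in a uniform neighborhood of them.

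In this region the dynamics can be reduced. Let $Y_l$ be the state of layer $l$ modulo common shifts, so that $Y_0=d$. Under $L_h$,

$$Y_l\mapsto AY_l+(1-A)\Phi_l(Y_{l-1}),$$

where $\Phi_l$ is affine for $l\ne m$. For $l<m$ put $\iota_l=\Phi_l\circ\dots\circ\Phi_1$. The map $\iota_{m-1}$ is injective, because layer $m-1$ carries $y_0$ and every $y_0+d_j$. Choose an affine left inverse $\pi$.

For each layer $l$, transport $Y_l$ forward around the ring to layer $m-1$ with the affine maps, apply $\pi$, and call the result $u_l\in\mathbb R^7$. Let $e$ collect the vectors $Y_l-\iota_l(u_l)$ for $0<l<m$. Let $z$ collect the $Y_l$ for $l\ge m$ and the $z_l$ modulo a common shift. The affine map $x\mapsto(e,u,z)$ is injective. Every value of $u$ occurs with $e=0$, since for $l\ge m$ each output can be varied by shifting its column. In these variables $L_h$ reads

$$\begin{aligned}
u_l&\mapsto Au_l+(1-A)u_{l-1}\quad(l\ne m), &\qquad e&\mapsto P_1e,\\
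u_m&\mapsto Au_m+(1-A)\tilde\Psi(u_{m-1},e), & z&\mapsto P_2z+\Xi(u,e).
\end{aligned}\tag{21}$$

The matrices $P_1,P_2$ are block triangular. Their diagonal blocks are $A$ times the identity, or $P$ modulo constants, so their spectral radii are less than one. The functions $\Xi$ and $\tilde\Psi$ are Lipschitz. By (20), $\tilde\Psi(\cdot,e)$ is arbitrarily close to $\Psi$, uniformly and in Lipschitz constant, when $R$ is large and $e$ is small.

On relevant orbits, $e$ is as small as we please if $W$ and the perturbation are small. Up to errors negligible compared with $\delta$, the vector $u$ therefore follows the smooth map $\Theta$ obtained from (21) by replacing $\tilde\Psi$ with $\Psi$. On a periodic orbit, the elementary fact shows that the largest value of $\|u_l\|_\infty$ is at most $4$. By (17) it cannot lie in $[2,4]$, so it is less than $2$.

Split $u$ into its mean $\bar u$ over the layers and the remainder $u^\perp$. While all $u_l$ lie in $[-3,3]^7$, the map $\Theta$ acts by

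$$\bar u\mapsto\bar u+\delta'\tilde X(u_{m-1}),\qquad u^\perp\mapsto Pu^\perp+O(\delta),\qquad\delta'=\frac{(1-A)\delta}H,\tag{22}$$

where the term $O(\delta)$ also has derivative $O(\delta)$. On periodic orbits this gives $u^\perp=O(\delta)$. Hence $\bar u$ obeys (15) and stays in $\mathcal N$. Orbits from $W$ start with $u^\perp=O(\delta)$ and with $\bar u$ within $O(\delta)$ of $Z_0$, so the same conclusions follow by induction on time. All relevant orbits thus satisfy $\bar u\in\mathcal N$ and $u^\perp=O(\delta)$.

Finally, we show that relevant orbits repel their neighbors. For a tangent vector $\xi=(\bar\xi,\xi^\perp)$ put $Q^0_u(\xi)=q_{\bar u}(\bar\xi)-|\xi^\perp|^2$, and let $\lambda=1+\gamma\delta'$. Equations (14) and (22) give

$$Q^0_{\Theta u}(D\Theta\,\xi)-\lambda Q^0_u(\xi)\ge c\,\delta'|\bar\xi|^2+(1-\varrho^2)|\xi^\perp|^2-O\big(\delta|\xi||\xi^\perp|+\delta^2|\xi|^2\big).\tag{23}$$

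The constants do not depend on $\delta$, so the right side is positive definite for small $\delta$. Fix such a $\delta$.

Let $x$ lie on a relevant orbit, let $|\tilde x-x|\le r$, and write their difference as $(\Delta e,\xi,\Delta z)$. By (21), the next value of $\xi$ is $D\Theta\,\xi+o(1)|\xi|+O(|\Delta e|)$. The factor $o(1)$ is small when $1/R$, $r$ and $|e|$ are small. The next value of $Q^0$ is therefore at least $\lambda Q^0+c|\xi|^2-c'|\Delta e|^2$.

Choose Euclidean norms in which $P_1$ and $P_2$ contract, and set

$$Q_x(\tilde x-x)=Q^0_u(\xi)-K_1|\Delta e|^2-\kappa_1|\Delta z|^2 .$$

In one step $|\Delta e|^2$ does not grow, and $|\Delta z|^2$ grows by at most a constant times $|\xi|^2+|\Delta e|^2$. Since $\lambda>1$, a small $\kappa_1$ and a large $K_1$ yield

$$Q_{Fx}(F\tilde x-Fx)\ge\lambda\,Q_x(\tilde x-x)+c\,|\tilde x-x|^2\tag{24}$$

for $F=L_h$. Because of the last term, (24) persists with a smaller $c$ for every sufficiently small perturbation $F$. For small $\kappa_1$, each $Q_x$ is positive on some vector: take $\Delta e=0$, $\xi^\perp=0$ and $q_{\bar u}(\bar\xi)>0$.

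If the orbits of $x$ and $\tilde x$ stay within $r$ of each other for $t$ steps, iterating (24) gives

$$Q_x(\tilde x-x)\le c\,\lambda^{-t}.\tag{25}$$

Any displacement from a periodic point in a direction where $Q_x>0$ must therefore grow beyond $r$. Hence no periodic orbit is Lyapunov stable. If $W$ is small, there is one direction in which $Q_x$ is uniformly positive for all $x\in W$. By (25), a set $S$ as in (5) meets every line in that direction in a set of length $O(\lambda^{-t/2})$. Fubini's theorem gives (5) with $\Lambda=\frac12\ln\lambda$. Undoing the rescaling changes $r$, $c$ and $W$, but not $\Lambda$. This proves Result 1(b).

To summarize, consider a subthreshold, contracting phase jump that crosses no linear piece of $U$. Stable synchrony guarantees a stable firing pattern under weak heterogeneity, on all strongly connected networks, if and only if $U$ has no inflection point inside the jump. The curvature assumption of [5] is thus needed only on this window, and there it cannot be relaxed. When it fails, timing deviations of order at most $\Delta\varepsilon$ can carry an entropy that stays bounded away from zero as $\Delta\varepsilon\to0$.

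The transition is a border-collision bifurcation, since synchrony lies on all the surfaces where pulses exchange their order. Direct transitions to chaos at such bifurcations are well known in piecewise smooth maps [10]. Simpson [8] found planar maps with a stable fixed point between two area-expanding pieces, the phenomenon that appears in (10) and (11). Simpson and Glendinning [11] gave conditions under which border-collision chaos in the plane survives nonlinear terms. In those normal forms the linear pieces are free parameters. Here they are dictated by the wiring and by a single function $U$, and Result 1 covers every such function within its assumptions, however weak the inflection. Our construction borrows the idea of approximating flows by neural networks [12] and the use of quadratic forms to detect expansion [13]. The identical columns reconcile these with stable synchrony.

The networks of Result 1(b) are large and have designed weights, and the proof gives only a small set of heterogeneities and a small rate $\Lambda$. Result 2 needs no design and covers every weak imbalance, but its conditions on $U$ become narrow as $N$ grows. Which interaction functions produce the effect in typical sparse random networks remains open.

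---

[1] R. E. Mirollo and S. H. Strogatz, SIAM J. Appl. Math. **50**, 1645 (1990).

[2] M. Timme, F. Wolf, and T. Geisel, Phys. Rev. Lett. **89**, 258701 (2002).

[3] M. Timme and F. Wolf, Nonlinearity **21**, 1579 (2008); arXiv:0810.4472.

[4] C. C. Chow, Physica D **118**, 343 (1998).

[5] M. Denker, M. Timme, M. Diesmann, F. Wolf, and T. Geisel, Phys. Rev. Lett. **92**, 074103 (2004); arXiv:cond-mat/0309103.

[6] R.-M. Memmesheimer and M. Timme, Physica D **224**, 182 (2006).

[7] If $A>1$, each branch of the linearized return map has trace $NA-1>N-1$ modulo shifts. Then on no network can weak heterogeneity produce a stable fixed point near synchrony with distinct firing times.

[8] D. J. W. Simpson, *The stability of fixed points on switching manifolds of piecewise-smooth continuous maps*, arXiv:1612.02932.

[9] J. Milnor, *Lectures on the h-Cobordism Theorem* (Princeton University Press, 1965), Theorem 8.1.

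[10] H. E. Nusse and J. A. Yorke, Physica D **57**, 39 (1992); S. Banerjee, J. A. Yorke, and C. Grebogi, Phys. Rev. Lett. **80**, 3049 (1998).

[11] D. J. W. Simpson and P. A. Glendinning, Physica D **462**, 134131 (2024); arXiv:2111.12222.

[12] K. Funahashi and Y. Nakamura, Neural Networks **6**, 801 (1993).

[13] J. Lewowicz, J. Differential Equations **38**, 192 (1980).
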